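# Convergence of Independent Policy Gradient in Infinite-State Average-Cost Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When several controllers share a queueing network, they play a Markov game with infinitely many states, unbounded costs, and many unstable joint policies. Existing guarantees for independent policy gradient are for finite games, and under the average-cost criterion they require every joint policy to be ergodic.

We show that one stabilizing initial policy can replace this requirement. With state-dependent step sizes, every iterate of independent policy gradient is stable and the Nash gap of the last iterate tends to zero. The result covers teams, games with a stage potential, and, given a planning opponent, zero-sum and adversarial team games. For queueing games the average gap decays polynomially. State-dependent steps are necessary, and our growth condition on the initial Lyapunov function is sharp. For teams learning from samples, we determine the exponent of the sample complexity up to a constant factor. The main tool is a finite budget on the total improvement at each state, set by the initial policy.

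## 1 Introduction

Queueing networks are often run by many controllers at once. Dispatchers, servers and transmitters each adjust their own rule, without a model of what the others do. The standard learning method for this situation is independent policy gradient, in which every player takes a gradient step on its own policy at the same time. This method is known to find Nash equilibria in finite Markov potential games [4, 5, 6], including average-cost games in which every joint policy is ergodic [7].

Unbounded queues fall outside this theory. Some joint policies let the queues grow forever, and the mixing and distribution-mismatch constants in the known bounds are infinite. The danger is real: two players can each make a sensible update and together destabilize the system. To our knowledge, it has been open whether independent policy gradient can stay stable and reach an equilibrium in such games.

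We resolve this question using an idea of Grosof, Maguluri and Srikant [1]. For a single controller, they bound the relative value functions of all iterates by that of the initial policy, and choose each state's step size from this bound. In a game these two ingredients depend on each other. The value bound identifies a safe simultaneous step, and the safe step preserves the value bound.

**Main contributions:**

- Theorem 1 proves stability and convergence to Nash equilibrium for queueing games started from MaxWeight, or from any policy with quadratic drift. The equilibrium guarantee holds against all history-dependent deviations.
- Theorem 2 extends this to general countable-state games between a team and an optional adversary. Its bound has no mismatch coefficient, which improves on [7] already for finite teams.
- Theorem 3 shows that teams learn an $\varepsilon$-equilibrium from $\varepsilon^{-O(\kappa d)}$ samples, where $\kappa$ and $d$ are growth parameters defined below.
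- Theorem 4 gives three limits. Every constant step size can destroy stability in one iteration. Our growth condition cannot be weakened. Every algorithm needs $\varepsilon^{-\Omega(\kappa d)}$ samples.

Our policies are tabular, and the players know a Lyapunov function for the initial policy and the constants in our assumptions. Team members update independently, but an adversary, if present, is a planner. The sampling result uses a simulator with resets. As in the finite case, a team equilibrium need not be globally optimal.

Section 2 reviews earlier work, and Section 3 sets up the game and the algorithm. Section 4 states the results and outlines the argument. Sections 5, 6 and 7 prove the convergence results, the sample bound and the limits, respectively.

## 2 Prior work

We discuss finite games, then countable games, then the single-controller results that we build on.

### 2.1 Policy gradient in finite Markov games

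Leonardos et al. [4] and Zhang, Ren and Li [5] proved convergence for discounted Markov potential games. Ding et al. [6] analyzed the projected update that we use, with a step size common to all states. Recent work treats approximate potentials and fully online feedback [8, 9], still with finitely many states.

The closest result is that of Cheng, Zhou, Kumar and Tian [7], who obtain $O(1/\varepsilon^2)$ iteration bounds for average-reward potential games. Their potential may be more general than ours. However, they assume that the game is finite and every joint policy is ergodic. Their bounds depend on the largest ratio between stationary distributions of different policies.

Policy gradient has also been analyzed for finite zero-sum games that stop with positive probability at each step [10], and for finite discounted games between a team and an adversary [11]. A recent last-iterate result for zero-sum games assumes uniformly bounded hitting times under all policies [12].

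### 2.2 Games with countable state spaces

Values and optimal strategies are known to exist for countable average-cost zero-sum games under various recurrence conditions [13, 14]. These works do not analyze gradient methods. We know of no convergence rate for policy gradient in such games when unstable policies are present.

### 2.3 One controller and infinitely many states

Grosof et al. [1] use each iterate's relative value function as a Lyapunov function for the next iterate. They bound the change in relative value by a hitting time multiplied by the change in average cost, bound that hitting time by the relative value itself, and telescope. Meyn [3] used a similar argument for policy iteration. Our Lemma 2 adapts this idea. It allows an adversary and retains the improvement term, which is what drives our convergence proof. We prove the version we need in full. Murthy et al. [2] allow noisy updates, but assume a common Lyapunov function for all policies.

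Several other ingredients have precedents. Evaluating a policy against its worst-case opponent goes back to Hoffman and Karp [15]. With an adversary, our update at each state is a prox-linear step [16]. Liu, Xie and Modiano [17] keep a stabilizing policy outside a finite set, as we do when sampling. It is also known that a solution of the average-cost optimality equation need not be optimal on an unbounded space [3, 18]. We give a sharp growth condition that rules this out for our iterates.

## 3 Model, Assumptions, and Algorithm

### 3.1 Markov games

The state space $S$ is countable. There are $n$ team members, with finite action sets $A_i(s)$ satisfying $\sum_i|A_i(s)|\le A$. An adversary chooses $y$ from a finite set $B(s)$. The joint action $x=(a_1,\dots,a_n,y)$ determines a cost $c(s,x)\ge1$ and a transition law $P(\cdot\mid s,x)$. The team minimizes cost and the adversary maximizes it.

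If every $B(s)$ is a singleton, we have a *team game*. If $n=1$, we have a zero-sum game. Appendix A covers potential games in which members have different costs.

Write $Pf(s,x)=\sum_{s'}P(s'\mid s,x)f(s')$, and let $c_t$ be the cost at time $t$. Replacing an action by a distribution denotes averaging over it. A *team policy* $\pi=(\pi_1,\dots,\pi_n)$ is stationary, and its members randomize independently. A *strategy* may depend on all past states and actions.

Let $\overline J$ and $\underline J$ be the limit superior and limit inferior of $\frac1H\mathbb E\sum_{t<H}c_t$. For a team policy $\pi$ and a stationary adversary policy $\nu$, define

$$
\operatorname{Gap}(\pi,\nu)=\sup_{s,\,\nu'}\overline J(s;\pi,\nu')-\inf_{s,\,i,\,\pi_i'}\underline J(s;\pi_i',\pi_{-i},\nu),
$$

where $s$ is the initial state and $\nu',\pi_i'$ range over all strategies. The gap is nonnegative and bounds what any one player can gain by deviating. For $n=1$ it bounds the duality gap.

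### 3.2 Assumptions

Let $\underline c(s)=\min_x c(s,x)$. Fix a state $o$, and let $\tau=\min\{t\ge1:s_t=o\}$, which may be infinite.

**Assumption 1 (One stabilizing policy).** The sublevel sets of $\underline c$ are finite. There are a team policy $\pi_0$, a function $W\ge0$ with $W(o)=0$, and a constant $b\ge1$ such that

$$
c(s,\pi_0,y)+PW(s,\pi_0,y)\le W(s)+b\qquad\text{for all }s,y.
$$

**Assumption 2 (No cheap traps).** Let $F=\{s:\underline c(s)<2b\}$. There is $N\ge1$ such that, from every state and under all strategies, $\mathbb E\sum_{t<\tau}\mathbf 1\{s_t\in F\}\le N$.

Assumption 2 permits policies that escape to infinity. It only prevents the system from lingering in cheap states without reaching $o$. The constant $N$ may always be increased. Define

$$
K=2bN,\qquad w=W+K,\qquad S_r=\{s:w(s)\le r\}.
$$

Let $r_0$ be the least $r$ for which $S_r$ contains $o$ and every state with $\underline c(s)<2b+K$.

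**Assumption 3 (Growth).** There is a nondecreasing function $\kappa:[1,\infty)\to[1,\infty)$ such that, for all $s,x$, with $s'\sim P(\cdot\mid s,x)$,

$$
c(s,x)\le w(s),\qquad \mathbb E\big[w(s')\,(w(s')-w(s))_+\big]\le \kappa(w(s))\,w(s)\,c(s,x).
$$

Roughly, $\kappa$ bounds how far the Lyapunov function can rise per unit of cost paid. Since $\underline c\le w$, the set $S_r$ is finite for finite $r$.

### 3.3 The algorithm

Fix a radius $R\in[r_0,\infty]$. The team updates its policy on $S_R$ and keeps $\pi_0$ elsewhere. Let $\sigma$ be the first time $t\ge1$ at which $s_t=o$ or $s_t\notin S_R$. Define the cost and length of an excursion by

$$
C=\sum_{t<\sigma}c_t+2W(s_\sigma),\qquad L=\sigma+W(s_\sigma)/b.
$$

The *evaluation* of a team policy $\pi$ is the pair $(J,h)$ given by

$$
J=\sup_{\nu'}\frac{\mathbb E_o C}{\mathbb E_o L},\qquad
h(s)=\begin{cases}\sup_{\nu'}\mathbb E_s[C-JL],&s\in S_R,\\ (2-J/b)\,W(s),&s\notin S_R.\end{cases}
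$$

For a team game with $R=\infty$, these are the usual average cost and relative value function. A finite $R$ makes the algorithm finite.

Write $(J_k,h_k)$ for the evaluation of the iterate $\pi_k$, and set $Q_k=c-J_k+Ph_k$. The step size at state $s$ is

$$
\eta_s=\frac1{AM_s},\qquad M_s=5\,\kappa(w(s))\,w(s).
$$

Given the adversary's mixed action $\nu$ at $s$, member $i$ uses only its vector of marginal values $G_i^\nu(a)=Q_k(s,a,\pi_{k,-i},\nu)$. For displacements $\delta=(\delta_i)$ that keep each $\pi_{k,i}(s)+\delta_i$ in its simplex, let

$$
\Phi(\delta,\nu)=Q_k(s,\pi_k,\nu)+\sum_i\langle G_i^\nu,\delta_i\rangle+\frac{\|\delta\|_2^2}{2\eta_s}.
$$

> **Algorithm 1.** For $k=0,1,\dots$, evaluate $\pi_k$. Then, at each $s\in S_R$:
>
> 1. The adversary chooses $\nu_k(s)\in\arg\max_\nu\min_\delta\Phi(\delta,\nu)$. In a team game this step is vacuous.
> 2. All members simultaneously set $\pi_{k+1,i}(s)=\operatorname{Proj}\big(\pi_{k,i}(s)-\eta_sG_i^{\nu_k}\big)$, where Proj is Euclidean projection onto the simplex.
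>
> Outside $S_R$, $\nu_k$ is arbitrary.

For team games we also allow an *inexact* version. Member $i$ holds an estimate with $\|\hat G_i-G_i\|_\infty\le\xi$ and computes its projected displacement $\delta_i$ from $\hat G_i$. It takes the step only if

$$
\Delta_i:=-\langle\hat G_i,\delta_i\rangle-\frac{\|\delta_i\|_2^2}{2\eta_s}\ \ge\ \eta_sA\xi^2 .
$$

For the exact version we set $\xi=0$.

### 3.4 Queueing games

A *queueing game* has states $q\in\mathbb Z_+^m$, cost $1+|q|_1$, and $o=0$. Each queue changes by at most $\ell\ge 1$ per step. Under every joint action there is a positive probability that $|q|_1$ decreases, or that it stays at zero if it is zero. We say that $\pi_0$ has *quadratic drift* if, for some $\gamma,\beta>0$,

$$
\mathbb E\big[|q'|_2^2-|q|_2^2\ \big|\ q,\pi_0,y\big]\le-\gamma|q|_1+\beta\qquad\text{for all }q,y.
$$

MaxWeight has quadratic drift in a generalized switch whose arrival rates lie strictly inside the capacity region [1, 19]. It is deterministic, so it is a team policy.

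## 4 Results

We begin with queues.

**Theorem 1.** Consider a queueing game in which $\pi_0$ has quadratic drift. Assumptions 1–3 hold with $W(q)=|q|_2^2/\gamma$ and constant $\kappa=4m\ell^2/\gamma$. Under exact Algorithm 1 with $R=\infty$, every iterate has average cost at most $1+\beta/\gamma$. Moreover, $\operatorname{Gap}(\pi_k,\nu_k)\to0$, and

$$
\frac1T\sum_{k<T}\operatorname{Gap}(\pi_k,\nu_k)=O\big(T^{-1/(2\kappa(m+4)+2)}\big).
$$

This follows from our general result.

**Theorem 2.** Under Assumptions 1–3, both versions of Algorithm 1 are well defined and have the following properties.

**(a) Stability.** For every $k$, every initial state $s$ and every adversary strategy, $\pi_k$ satisfies $\overline J\le J_k\le b$ and $\mathbb E_s\tau\le w(s)/b$.

**(b) Rate.** For every finite $r\in[r_0,R]$ and every $T\ge1$,

$$
\frac1T\sum_{k<T}\operatorname{Gap}(\pi_k,\nu_k)\le 7\sqrt{\frac AT\sum_{s\in S_r}\kappa(w(s))\,w(s)^2}\;+\;b\,\psi(r)\;+\;4\sqrt A\,\xi,
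$$

where $\psi(r)=\exp\big(-\int_{r_0}^r\frac{dv}{4v\kappa(v)}\big)$.

**(c) Last iterate.** If $R=\infty$, $\xi=0$ and

$$
\int_1^\infty\frac{dv}{v\,\kappa(v)}=\infty,\tag{1}
$$

then $\operatorname{Gap}(\pi_k,\nu_k)\to0$.

To compare with earlier work, take a finite game with costs in $[1,2]$ and $\mathbb E\tau\le N$ under all strategies. Choose $W=0$, $b=2$, $\kappa=1$ and $R=\infty$, and let $r\to\infty$. For exact updates, part (b) bounds the average gap by

$$
28N\sqrt{A|S|/T}.
$$

Only one state needs to be reachable, and no ratio of stationary probabilities appears.

Next we remove access to exact values. In the *rollout model*, a team can start the system at a chosen state and play. Each member observes the states, the costs and its own actions.

**Theorem 3.** Consider a team game satisfying Assumptions 1–3 with constant $\kappa$ and $|S_r|=O(r^d)$. In the rollout model, with probability at least $1-\delta_0$, inexact Algorithm 1 produces stable iterates with average gap at most $\varepsilon$ using

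$$
\widetilde O\big(\varepsilon^{-8\kappa(d+6)-5}\big)
$$

transitions. Here $\widetilde O$ hides game constants and powers of $\log(1/(\varepsilon\delta_0))$.

**Theorem 4.**

**(a) State-dependent steps are necessary.** There is a two-member queueing team game, with $\pi_0$ of quadratic drift, in which every constant step size $\eta>0$ makes $\pi_1$ transient.

**(b) Condition (1) is sharp.** For every nondecreasing $\kappa\ge1$ violating (1), some one-player game satisfies Assumptions 1–3 with that $\kappa$ and has the following property. Exact Algorithm 1 with $R=\infty$ never leaves $\pi_0$, although its gap is at least $1/4$. The same holds for policy iteration.

**(c) The sample exponent must grow with $\kappa d$.** Let $\kappa\ge4$, and let $d\ge1$ be an integer. There is a family of one-player games satisfying the hypotheses of Theorem 3 with common constants, on which any algorithm needs $\Omega(\varepsilon^{-\kappa d/4})$ sampled transitions to output a policy of gap at most $\varepsilon$ with probability $2/3$.

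Markov's inequality turns Theorem 3 into a guarantee for one randomly chosen iterate. So for $\kappa\ge4$ and integer $d\ge1$, the optimal exponent is $\Theta(\kappa d)$.

Assumption 2 cannot simply be dropped either. The Big Match [20] is a finite zero-sum game in which every stationary pair has a gap bounded away from zero.

### 4.1 Challenges

Truncating the game and applying a finite-state theorem gives poor bounds. In a queue truncated at $H$, a policy with upward drift puts exponentially little stationary mass on the empty state. The mismatch coefficient is then exponential in $H$.

The single-controller argument of [1] also meets three obstacles. First, it relies on each update improving the policy whatever the step size, which is false for simultaneous updates. Second, it compares all iterates with one fixed policy, whereas a player's best response changes at every iteration. Third, a best response may have heavy tails, so the performance difference identity need not apply to it. Theorem 4(b) shows that a policy can beat every one-step deviation and still lose to a permanent one.

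### 4.2 Proof sketch

**Step 1: A budget at each state.** The normalized relative value $(h_k+K)/(2-J_k/b)$ is nonnegative and starts below $w$. Any improvement at a state is deducted from it.

**Step 2: A safe simultaneous step.** The bound from Step 1 limits how strongly the members' updates interact. With step size $\eta_s$, the joint update is an improvement, and it is large whenever some member has a good one-step deviation.

**Step 3: Stability.** Alternating Steps 1 and 2 proves that all iterates are stable and that the total improvement at $s$ is at most $2w(s)$.

**Step 4: From one-step deviations to all deviations.** We multiply the relative value by a slowly decaying cutoff. The resulting bounded function gives a lower bound on the cost of every deviating strategy. It uses one-step information only on a finite set.

## 5 Proofs

### 5.1 Background facts

**Lemma 1.** If $f$ is bounded below and $\mathbb E[c_t+f(s_{t+1})\mid\text{history up to }s_t]\le f(s_t)+J$ for all $t$, then $\overline J\le J$. If $f$ is bounded and the reverse inequality holds, then $\underline J\ge J$.

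*Proof.* Take expectations, sum over $t<H$, and divide by $H$. ∎

Write $w=w(s)$, $w'=w(s')$ and $\kappa=\kappa(w)$. Since $w(w'-w)_+\le w'(w'-w)_+$, Assumption 3 gives

$$
Pw\le w+\kappa c\le2\kappa w,\qquad P(w^2)\le w\,Pw+\kappa wc\le3\kappa w^2.\tag{2}
$$

### 5.2 Step 1: A budget at each state

For a pair $(J,h)$, put $\alpha=2-J/b$ and $\Lambda=(h+K)/\alpha$. Call the pair *admissible* if

$$
0\le J\le b,\qquad h(o)=0,\qquad h=\alpha W\text{ outside }S_R,\qquad 0\le\Lambda\le w\text{ on }S.
$$

For an admissible pair, $1\le\alpha\le2$ and $0\le h+K\le2w$.

**Lemma 2.** Let $(J,h)$ be admissible. Suppose that a team policy $\pi$ and a function $g\ge0$ satisfy

$$
\max_y\,[c-J+Ph](s,\pi,y)\le h(s)-g(s)\qquad\text{for }s\in S_R.\tag{3}
$$

Then the evaluation $(J',h')$ of $\pi$ is well defined and admissible, with $J'\le J$. For every $s\in S_R$ and every adversary strategy, $\mathbb E_sL\le w(s)/b$. Moreover, on $S_R$,

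$$
\Lambda'\le\Lambda-g/2,\tag{4}
$$

$$
h'(s)=\max_y\,[c-J'+Ph'](s,\pi,y).\tag{5}
$$

*Proof.* Fix $s\in S_R$ and an adversary strategy. Let $\sigma_H=\min(\sigma,H)$ with $H\ge1$. Summing (3), and keeping only the first $g$ term, gives

$$
\mathbb E_s\Big[\sum_{t<\sigma_H}(c_t-J)+h(s_{\sigma_H})\Big]\le h(s)-g(s).
$$

Since $c_t\ge2b-2b\,\mathbf 1\{s_t\in F\}$ and $\sigma\le\tau$, Assumption 2 gives

$$
\mathbb E_s\sum_{t<\sigma_H}(c_t-2b)\ge-K.
$$

As $h\ge-K$ and $2b-J\ge b$, these inequalities bound $\mathbb E_s\sigma_H$ uniformly in $H$. Hence $\mathbb E_s\sigma<\infty$.

Let $H\to\infty$, using monotone convergence for the cost and the time, and Fatou's lemma for $h$. At the stopping time we have $h(s_\sigma)=\alpha W(s_\sigma)$, whether $s_\sigma$ is $o$ or lies outside $S_R$. It follows that $C$ and $L$ are integrable, and

$$
\mathbb E_s[C-JL]\le h(s)-g(s),\qquad \mathbb E_s[C-2bL]\ge-K.\tag{6}
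$$

Subtracting the second inequality from the first, and using $2b-J=\alpha b$, bounds the length by the value:

$$
b\,\mathbb E_sL\le\Lambda(s)-g(s)/\alpha\le w(s).\tag{7}
$$

At $s=o$, (6) gives $\mathbb E_oC\le J\,\mathbb E_oL$, so $0\le J'\le J$. Because $\mathbb E_oL$ is bounded over adversary strategies, the definition of $J'$ gives $h'(o)=0$.

Next, $J-J'=(\alpha'-\alpha)b$. Combining (6) and (7),

$$
\mathbb E_s[C-J'L]+K\le\alpha\big(\Lambda(s)-g(s)/\alpha\big)+(\alpha'-\alpha)\,b\,\mathbb E_sL\le\alpha'\big(\Lambda(s)-g(s)/\alpha\big).
$$

Taking the supremum over adversary strategies and dividing by $\alpha'$ proves (4), since $\alpha\le2$. The second inequality in (6) gives $h'\ge-K$ on $S_R$. Outside $S_R$ we have $\Lambda'=W+K/\alpha'\in[0,w]$. Thus $(J',h')$ is admissible.

Finally, condition on the first transition. If the excursion ends there, the remaining contribution to $C-J'L$ is $\alpha'W(s_1)=h'(s_1)$. Otherwise the adversary can obtain at most $h'(s_1)$, and can come arbitrarily close to it. This proves (5). ∎

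### 5.3 Step 2: A safe simultaneous step

For $s\in S_R$, define the improvement and the one-step deviation gain by

$$
g_k(s)=h_k(s)-\max_yQ_k(s,\pi_{k+1},y),\qquad e_k(s)=h_k(s)-\min_{i,a}G_i^{\nu_k}(a).
$$

**Lemma 3.** Suppose that $(J_k,h_k)$ is admissible and satisfies (5) for $\pi_k$. Then for every $s\in S_R$,

$$
g_k(s)\ge0,\qquad 0\le e_k(s)\le2\sqrt{g_k(s)/\eta_s}+4\sqrt A\,\xi.
$$

*Proof.* We drop $k$ and $s$ from the notation. By admissibility and (2),

$$
0\le Q+J+K=c+P(h+K)\le w+4\kappa w\le M.
$$

So $Q$ takes values in an interval of length $M$. By (5), $h=\max_yQ(\pi,y)\ge Q(\pi,\nu)\ge\min_aG_i^\nu(a)$. Hence $0\le e\le M$.

We first bound the interaction between members. For a feasible $\delta$, the second derivative of $t\mapsto Q(\pi+t\delta,y)$ on $[0,1]$ is a sum, over $i\ne j$, of terms bilinear in $(\delta_i,\delta_j)$. Each $\delta_i$ sums to zero, so we may center $Q$ in $[-M/2,M/2]$. The second derivative is therefore at most $\frac M2(\sum_i\|\delta_i\|_1)^2\le\frac{MA}2\|\delta\|_2^2$. Taylor's theorem gives

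$$
Q(\pi+\delta,y)\le Q(\pi,y)+\sum_i\langle G_i^y,\delta_i\rangle+\frac{\|\delta\|_2^2}{4\eta}.\tag{8}
$$

*Exact version.* The function $\Phi$ is strongly convex in $\delta$ and linear in $\nu$, on compact convex sets. By the minimax theorem, the adversary's choice $\nu$ belongs to a saddle point $(\delta^*,\nu)$. The unique minimizer of $\Phi(\cdot,\nu)$ is the projected step, so $\delta^*$ is the displacement that the team makes. By (8),

$$
\max_yQ(\pi+\delta^*,y)\le\max_y\Phi(\delta^*,y)=\min_\delta\Phi(\delta,\nu).
$$

Let $(i,a)$ attain the minimum in the definition of $e$. Test the right side with $\delta_i=t(\mathbf 1_a-\pi_i)$, where $t\in[0,1]$, and all other displacements zero. This gives the upper bound $h-te+t^2/\eta$. Choosing $t=\eta e/2\le1$ yields $g\ge\eta e^2/4$.

*Inexact version.* There is no adversary, and

$$
|\langle G_i-\hat G_i,\delta_i\rangle|\le\xi\sqrt A\,\|\delta_i\|_2\le\frac{\|\delta_i\|_2^2}{4\eta}+\eta A\xi^2.
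$$

Applying (8) to the accepted displacements gives $g\ge\sum_i(\Delta_i-\eta A\xi^2)_+\ge0$. For the minimizing pair $(i,a)$, the same test displacement shows that $\Delta_i\ge t(e-2\xi)-t^2/\eta$ for $t\in[0,1]$. Hence $\Delta_i\ge\eta(e-2\xi)_+^2/4$. It follows that $(e-2\xi)_+^2\le4g/\eta+4A\xi^2$, which implies the claim. ∎

### 5.4 Step 3: Stability

**Lemma 4.** Every $(J_k,h_k)$ is admissible and satisfies (5), Theorem 2(a) holds, and

$$
\sum_{k\ge0}g_k(s)\le2w(s)\qquad\text{for }s\in S_R.\tag{9}
$$

*Proof.* The pair $(b,W)$ is admissible. By Assumption 1, it satisfies (3) with $\pi_0$ and $g=0$. Lemma 2 shows that $(J_0,h_0)$ is admissible and satisfies (5).

If the same is true at iteration $k$, then Lemma 3 gives (3) for $\pi_{k+1}$ with $g=g_k$. Lemma 2 carries the claim to iteration $k+1$ and gives $\Lambda_{k+1}\le\Lambda_k-g_k/2$. Summing proves (9).

We next show that $Q_k(s,\pi_k,y)\le h_k(s)$ for all $s$ and $y$. On $S_R$ this follows from (5). Outside $S_R$, the team plays $\pi_0$, $h_k(s)=\alpha_kW(s)$, and $c\ge2b+K$. Admissibility gives $h_k\le\alpha_kW+(\alpha_k-1)K$ everywhere. By Assumption 1 and the identity $J_k=(2-\alpha_k)b$,

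$$
Q_k(s,\pi_0,y)-h_k(s)\le c-J_k+\alpha_k(b-c)+(\alpha_k-1)K=(\alpha_k-1)(2b+K-c)\le0.
$$

Lemma 1 now gives $\overline J\le J_k$. Repeating the derivation of (6) and (7) with $\tau$ in place of $\sigma$ gives $b\,\mathbb E_s\tau\le w(s)$. ∎

### 5.5 Step 4: From one-step deviations to all deviations

**Lemma 5.** For every finite $r\in[r_0,R]$,

$$
\operatorname{Gap}(\pi_k,\nu_k)\le\max_{s\in S_r}e_k(s)+b\,\psi(r).
$$

*Proof.* Let $e=\max_{S_r}e_k$ and $U=h_k+K$, so that $0\le U\le2w$. Define

$$
\rho(v)=\exp\int_1^v\frac{dz}{4z\kappa(z)},\qquad \chi(s)=\Big(1-\frac{\rho(w(s))}{\rho(r)}\Big)_+,\qquad u=\chi U.
$$

The function $u$ is nonnegative and vanishes outside the finite set $S_r$.

Both $\rho(v)/v$ and $1/\kappa(v)$ are nonincreasing. Hence so is $\rho(v)/(4v\kappa(v))$, which is the derivative of $\rho$ almost everywhere. For $s\in S_r$ and any $s'$, this gives

$$
\chi(s)-\chi(s')\le(1-\chi(s))\,\frac{(w(s')-w(s))_+}{4\,w(s)\,\kappa(w(s))}.
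$$

Fix a member $i$ and an action $a$. Average all costs and transitions over $\pi_{k,-i}$ and $\nu_k$. Multiplying the last display by $U(s')\in[0,2w(s')]$ and using Assumption 3,

$$
\mathbb E\big[(\chi(s)-\chi(s'))\,U(s')\big]\le(1-\chi(s))\,c/2.
$$

The definition of $e$ gives $PU-U\ge J_k-e-c$ on $S_r$. Therefore, on $S_r$,

$$
\begin{aligned}
c+Pu-u&=c+\chi\,(PU-U)-\mathbb E\big[(\chi(s)-\chi(s'))U(s')\big]\\
&\ge\chi\,(J_k-e)+(1-\chi)\,c/2.
\end{aligned}
$$

There are three cases.

- If $s\in S_r\setminus F$, then $c/2\ge b\ge J_k$, so $c+Pu-u\ge J_k-e$.
- If $s\in F$, then $w(s)\le r_0$ and $1-\chi(s)\le\psi(r)$, so $c+Pu-u\ge J_k-e-b\psi(r)$.
- If $s\notin S_r$, then $u(s)=0$, so $c+Pu-u\ge c\ge J_k$.

These bounds hold for every action of member $i$. By Lemma 1, every strategy of that member has $\underline J\ge J_k-e-b\psi(r)$. Theorem 2(a) bounds the first term of the gap by $J_k$. ∎

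### 5.6 Proof of the general result

*Proof of Theorem 2.* Part (a) was proved in Lemma 4. By (9) and the definition of $\eta_s$,

$$
\sum_{k\ge0}\max_{s\in S_r}\frac{4g_k(s)}{\eta_s}\le\sum_{s\in S_r}\frac{8w(s)}{\eta_s}=40A\sum_{s\in S_r}\kappa(w(s))\,w(s)^2.\tag{10}
$$

Lemmas 3 and 5, the Cauchy–Schwarz inequality and $\sqrt{40}<7$ now give (b).

For (c), the terms of the convergent series (10) tend to zero. Hence $\limsup_k\operatorname{Gap}(\pi_k,\nu_k)\le b\psi(r)$ for every $r\ge r_0$. Under (1), $\psi(r)\to0$ as $r\to\infty$. ∎

### 5.7 Proof of the queueing result

*Proof of Theorem 1.* Assumption 1 holds with $W=|q|_2^2/\gamma$ and $b=1+\beta/\gamma$.

Every $q\in F$ has $|q|_1<2b$, and a path along which $|q|_1$ decreases stays in the finite set $F$. So there is $p>0$ such that, from any state in $F$ and under any strategies, the system reaches $o$ within $H=\lceil2b\rceil$ steps with probability at least $p$. Cover the visits to $F$ by disjoint blocks of $H$ steps, each starting at such a visit. The expected number of blocks before $\tau$ is at most $1/p$. Thus Assumption 2 holds for every $N\ge H/p$.

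For Assumption 3, note that

$$
|W(q')-W(q)|\le(2\ell|q|_1+m\ell^2)/\gamma\le\kappa c/2.
$$

Quadratic drift forces $\gamma\le2\ell$, so $\kappa\ge2$. Since $W$ is quadratic and $c$ is linear, we can take $N$ large enough that $\kappa c/2\le w$ everywhere. Then $c\le w$ and $w(q')\le2w(q)$, and Assumption 3 follows.

Finally, $|S_r|=O(r^{m/2})$ and $\psi(r)=(r_0/r)^{1/(4\kappa)}$. Theorem 2(b) bounds the average gap by

$$
O\big(r^{(m+4)/4}\,T^{-1/2}+r^{-1/(4\kappa)}\big).
$$

Balancing the two terms gives the stated rate. The other claims follow from parts (a) and (c). ∎

## 6 Learning from Samples

*Proof of Theorem 3.* Assume $\varepsilon\le1$, and set

$$
R=r_0(3b/\varepsilon)^{4\kappa},\qquad \xi=\frac{\varepsilon}{12\sqrt A},\qquad T=\Big\lceil\frac{441A\kappa R^2|S_R|}{\varepsilon^2}\Big\rceil.
$$

With $r=R$, each term in Theorem 2(b) is at most $\varepsilon/3$. It remains to produce $\xi$-accurate estimates. Condition on all earlier estimates being accurate, so that Lemma 2 applies to the current policy $\pi_k$.

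**The estimator.** From each $s\in S_R$, the team runs excursions until time $\sigma$. At the first step only, each member independently plays $\tilde\pi_i=(1-\zeta)\pi_{k,i}+\zeta\cdot\text{uniform}$. Member $i$ estimates the means of $ZC$ and $ZL$ for each of its actions $a$, where

$$
Z=\mathbf 1\{\text{its first action is }a\}/\tilde\pi_i(a\mid s).
$$

Call these estimates $\hat C$ and $\hat L$. Further excursions from $o$ under $\pi_k$ give estimates $\hat C_o$ and $\hat L_o$ of $\mathbb E_oC$ and $\mathbb E_oL$. Set $\hat J=\hat C_o/\hat L_o$ and $\hat G_i(a)=\hat C-\hat J\hat L$.

**Moments.** Lemma 2 gives $\mathbb E_s\sigma\le R$ on $S_R$. By Markov's inequality and the Markov property, whatever the first action,

$$
\Pr\big(\sigma>1+j\lceil2R\rceil\big)\le2^{-j}.\tag{11}
$$

Thus $\mathbb E\sigma^2=O(R^2)$. By (2),

$$
\mathbb E\,W(s_\sigma)^2\le\mathbb E\sum_{t<\sigma}w(s_{t+1})^2\le3\kappa R^2\,\mathbb E\sigma=O(R^3).
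$$

Since $1\le L\le C\le R\sigma+2W(s_\sigma)$, every quantity being averaged has mean $O(R^2)$ and second moment $O(R^4/\zeta)$.

**Accuracy.** We have $Q_k(s,x)=\mathbb E[C-J_kL\mid s_0=s,\,x_0=x]$. So exploration by the other members biases $G_i(a)$ by at most $n\zeta M_s\le5n\kappa R\zeta$. Choose $\zeta=\xi/(10n\kappa R)$, which makes this bias at most $\xi/2$.

Suppose that every mean is estimated within $\theta\le1/2$. Since $\mathbb E_oL\ge1$, we have $|\hat J-J_k|\le4b\theta$. The remaining error in $\hat G_i(a)$ is therefore $O(R^2\theta)$, which is at most $\xi/2$ for some $\theta=\Theta(\xi/R^2)$.

The median-of-means estimator finds a mean within $\theta$, with failure probability $\delta'$, from $O((1+v/\theta^2)\log(1/\delta'))$ samples of variance at most $v$ [21]. Hence $\widetilde O(R^9/\xi^3)$ excursions per starting state suffice, with a union bound over all iterations, states, members and actions.

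By (11), with the required probability all excursions have length $\widetilde O(R)$. The total number of transitions is

$$
\widetilde O\big(T\,|S_R|\,R^{10}\xi^{-3}\big)=\widetilde O\big(R^{2d+12}\varepsilon^{-5}\big)=\widetilde O\big(\varepsilon^{-8\kappa(d+6)-5}\big).\qquad∎
$$

## 7 Limits

We prove the three parts of Theorem 4.

### 7.1 Constant steps destroy stability

Two transmitters serve one queue over a collision channel. At each step the queue grows by one with probability $1/4$. If it is nonempty, it shrinks by one with probability $\mu$. Otherwise it is unchanged. Here $\mu=5/8$ if exactly one member transmits, and $\mu=1/8$ otherwise.

Under $\pi_0$, each member transmits with probability $1/4$. The departure probability is then $5/16$, so $\pi_0$ has quadratic drift with $\gamma=1/8$. Its stationary distribution is geometric with mean $4$, so $J_0=5$. The Poisson equation gives $h_0(q)-h_0(q-1)=16q$.

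For either member, the departure probability is $1/2$ if it transmits and $1/4$ if it stays silent. Transmitting therefore has a marginal value lower by $4q$. A projected step of size $\eta$ at every state changes the transmission probability to $\min(1,\tfrac14+2\eta q)$.

For all $q\ge3/(8\eta)$, both members now always transmit. The departure probability there is $1/8<1/4$, so the chain is transient. ∎

### 7.2 Condition (1) is sharp

The example is a version of the gambler's doubling strategy. Put $\kappa_j=\min(\kappa(2^j),2^{j/2})$. If (1) fails, then $\sum_j1/\kappa_j<\infty$. Choose $j_0\ge1$ with $\sum_{j\ge j_0}1/\kappa_j\le1/2$.

The states are $o$ and the integers $j\ge j_0$. State $o$ costs $1$. It moves to $j_0$ with probability $2^{-j_0}$, and otherwise stays at $o$. State $j$ costs $2+2^j/\kappa_j$ and has two actions:

- *Wait* moves to $o$ with probability $1/\kappa_j$, and otherwise stays at $j$.
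- *Gamble* moves to $o$ or to $j+1$, each with probability $1/2$.

Let $\pi_0$ always wait, and set $W(j)=2^j$. Assumption 1 holds with equality for $b=2$. Direct calculation gives $J_0=2$ and $h_0=W$.

Assumption 2 holds because $F$ is finite and every action leads to $o$ with positive probability. For Assumption 3, gambling gives $\mathbb E[w'(w'-w)_+]\le2^jw\le\kappa(w)wc$. At $o$ the left side is $2^{j_0}+K$, which is at most $\kappa(K)K$ once $N$ is large. Also $c\le w$.

Gambling leaves $W$ unchanged in expectation, while waiting lowers it. So waiting is strictly greedy at every state $j$, and neither algorithm moves.

Now consider the policy that always gambles. Over one cycle from $o$, its expected total of $c_t-2$ is $-1+\sum_{j\ge j_0}1/\kappa_j\le-1/2$. Its expected cycle length is at most $2$. Its average cost is therefore at most $7/4$. ∎

Taking $\kappa(v)=\sqrt v$ gives $h_0\le c^2$. Thus a quadratic bound on the initial relative value, as used in [1], could not replace (1) in our theorem.

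### 7.3 The sample complexity lower bound

The states are $o$ and levels $j\ge1$, where level $j$ contains $2^{jd}$ states. A move into a level lands on a uniformly random state of that level. State $o$ costs $1$ and moves to level $1$. Each state of level $j$ costs $2+2^j/\kappa$.

Waiting moves to $o$ with probability $1/\kappa$, and otherwise stays in place. Gambling moves up one level with probability $p=\frac12-\frac1\kappa$, and otherwise moves to $o$. Each state in a level has three actions. The first always waits. A hidden bit for that state determines which of the other two gambles and which waits.

Let $\pi_0$ take the first action, and set $W=2^j$ on level $j$. Assumption 1 holds with $b=3$. Under any strategy, a visit to a level lasts at most $\kappa$ steps in expectation, so $\mathbb E\tau\le1+2\kappa\le3\kappa=:N$. Assumption 3 holds on the levels as in Section 7.2, and at $o$ because $2(2+K)\le\kappa K$. Finally, $|S_r|\le3r^d$.

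**The cost of a policy.** Fix a stationary policy. Starting from a uniform state of level $j$, let $V_j$ be the expected total of $c_t-2$ before reaching $o$, and let $z_j$ be the probability of leaving the level by gambling. The expected numbers of waiting and gambling steps on that level are $\kappa(1-z_j)$ and $z_j$. Hence

$$
V_j=2^j(1-z_j+z_j/\kappa)+pz_jV_{j+1}.
$$

With $v_j=2^{-j}V_j-\frac12$, this becomes

$$
v_j=\tfrac12(1-z_j)+2pz_jv_{j+1}\ \ge\ \min\big(\tfrac12,\,2p\,v_{j+1}\big).
$$

Since $v_j\ge-\frac12$ and $2p<1$, iterating shows that $v_j\ge0$. The policy's average cost is $2+2v_1/\mathbb E_o\tau$. The policy that always gambles has $V_1=1$, and so has average cost $2$.

Suppose that on some level $j^*$ the policy waits with average probability at least $1/4$. Then $1-z_{j^*}\ge1/(4\kappa)$, so $v_{j^*}\ge1/(8\kappa)$ and $v_1\ge(2p)^{j^*}/(8\kappa)$. For $\kappa\ge4$ we have $2p=1-2/\kappa\ge2^{-4/\kappa}$. Therefore

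$$
\operatorname{Gap}\ge\frac{2^{-4j^*/\kappa}}{12\kappa^2}.\tag{12}
$$

**The information bound.** For small $\varepsilon$, let $j^*$ be the largest level for which the right side of (12) exceeds $\varepsilon$. Draw the hidden bits on that level independently and uniformly.

An algorithm using at most $2^{j^*d}/2$ transitions leaves at least half of that level unsampled. Condition on its observations and its output policy. Flipping all unsampled bits preserves their conditional law. At each unsampled state, the policy's waiting probabilities before and after the flip sum to at least $1$. So with probability at least $1/2$, its average waiting probability on level $j^*$ is at least $1/4$, and (12) applies.

Success with probability $2/3$ on every instance thus requires more than

$$
2^{j^*d-1}\ge2^{-d-1}(12\kappa^2\varepsilon)^{-\kappa d/4}
$$

transitions. ∎

## 8 Conclusion

One stabilizing joint policy is enough for independent policy gradient to remain stable and reach equilibrium in a broad class of infinite-state average-cost games. Its Lyapunov function sets a safe step size at each state and bounds the total improvement available there. Condition (1) is the exact threshold for guaranteeing that this local progress yields an equilibrium.

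Several questions remain. Our sample exponents agree only up to a constant factor. The lower bound does not use a queueing game, so the exponent in Theorem 1 may be far from optimal. It would also be useful to learn from a single trajectory without resets, and to replace the planning adversary with one that takes gradient steps.

## Appendix A: Potential games

Suppose that there is no adversary and that every team policy induces an irreducible chain. Let member $i$ have its own nonnegative cost $c^i$, bounded by a constant multiple of $c$. Write $J^i(\pi)$ and $J(\pi)$ for the upper average costs of $c^i$ and $c$ from $o$. In analogy with [5], call $c$ a *stage potential* if

$$
J^i(\pi')-J^i(\pi)=J(\pi')-J(\pi)
$$

whenever $J(\pi)<\infty$ and $\pi'$ differs from $\pi$ only in member $i$'s policy.

**Proposition.** Let $c$ be a stage potential satisfying Assumptions 1–3. Run exact Algorithm 1 with $R=\infty$, with each member using the marginal values of its own cost. The iterates are the same as in the team game with cost $c$. Moreover, the gap in Theorem 2 bounds what any member can gain, in its own cost, from a stationary deviation.

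*Proof.* Suppose that the two runs agree up to $\pi_k$. Fix $s$, $i$ and $a$. Let $\pi'$ agree with $\pi_k$, except that member $i$ plays $a$ at $s$. Let $\tau_s$ be the first positive time at which the chain visits $s$.

Under $\pi_k$, the expected cost of reaching $o$ from $s'$ is $h_k(s')+J_k\mathbb E_{s'}\tau\le3w(s')$. By irreducibility, the expected cost of reaching $s$ from $o$ is finite. Together with (2), this shows that a cycle from $s$ under $\pi'$ has finite expected cost and length.

Now start $\pi_k$ at $s'\ne s$, and sum $c_t-J_k$ until the first visit to $o$ at or after $\tau_s$. Complete cycles from $o$ have mean zero, so by Wald's identity this sum has mean $h_k(s')$. The part from $\tau_s$ onward has mean $h_k(s)$. Hence

$$
\mathbb E_{s'}\sum_{t<\tau_s}(c_t-J_k)=h_k(s')-h_k(s).
$$

The renewal-reward theorem at $s$ now gives

$$
J(\pi')-J(\pi_k)=\frac{G_i(a)-h_k(s)}{\mathbb E_s^{\pi'}\tau_s}.
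$$

The same formula holds for $c^i$, with the same denominator. By the potential identity, the two vectors of marginal values differ by a constant that does not depend on $a$. Projection onto the simplex ignores such constants, so the next iterates agree. The claim about deviations follows directly from the potential identity. ∎
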